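# Controller Synthesis with Memory for Noninterference Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonakdarpour and Finkbeiner proved that controller synthesis for HyperLTL is decidable on finite plants when a controller is a fixed selection of transitions. We determine how much of this survives for *noninterference policies* when the controller may remember the past. Such a policy is a conjunction of requirements that traces agreeing on a set $X$ of propositions also agree on a set $Y$. As in their model, the plant is arbitrary, so the controller may influence $X$. Apart from policies that merely force some propositions to agree on all traces, synthesis with memory for every fixed policy is NP-complete on trees, NEXPTIME-complete on acyclic plants, and undecidable on general plants. A single noninterference requirement therefore suffices for undecidability. We also find the exact degrees for these policies on general plants. With finite memory, the problem is $\Sigma^0_1$-complete. With unrestricted memory, it is $\Pi^0_1$-complete if the policy can be written so that the sets $X$ form a chain, and $\Sigma^1_1$-complete otherwise.

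## I. Introduction

In *controller synthesis* [2], we are given a *plant* in which some transitions can be disabled and others belong to an adversary. The task is to restrict the former so that a specification holds. For security, the specifications of interest relate several executions. The standard example is *noninterference* [3], whose usual form in the temporal logic HyperLTL [4] is

$$\forall\pi.\forall\pi'.\ \Box\Big(\bigwedge_{a\in X}a_\pi\Leftrightarrow a_{\pi'}\Big)\ \Rightarrow\ \Box\Big(\bigwedge_{a\in Y}a_\pi\Leftrightarrow a_{\pi'}\Big).$$

We call this formula a *dependency* and write it $X\to Y$. Here $Y$ is what an observer sees and $X$ is what the observer is entitled to know. A *policy* is a finite conjunction of dependencies.

Bonakdarpour and Finkbeiner [1] showed that controller synthesis is decidable for all of HyperLTL, and in NP for every fixed universal formula. Their controllers are *memoryless*: a transition is either always enabled or always disabled. This restriction can change the answer. Two plants with the same unfolding may differ in whether they have such a controller (see Section III).

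For the full logic, the restriction cannot be dropped, because reactive synthesis from universal HyperLTL is undecidable [5]. That proof uses two observers with incomparable information, known as an *information fork* [6], [7]. Reactive synthesis is decidable when outputs depend causally on a chain of sets of environment inputs [5]. One might therefore hope to extend [1] to controllers with memory for a single dependency, or for linearly ordered security levels.

In this paper, we show that this is impossible, and we classify every policy. There are three kinds.

- A policy is *constant* if it is equivalent to $\emptyset\to Z$ for some $Z$. Synthesis with memory is then in PSPACE (Theorem 3).
- A policy is *linear* if it is equivalent to one whose left-hand sides form a chain under inclusion. A single dependency $X\to Y$ is linear. It is non-constant whenever $X\neq\emptyset$ and $Y\not\subseteq X$.
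- A policy is *forked* if it is not linear.

| Policy | Memory | Tree | Acyclic | General |
|---|---|---|---|---|
| non-constant | none | NP-complete | NP-complete | NP-complete (Cor. 1) |
| non-constant | finite | NP-complete | NEXPTIME-complete | $\Sigma^0_1$-complete (Cor. 2) |
| linear, non-constant | unrestricted | NP-complete | NEXPTIME-complete | $\Pi^0_1$-complete (Thm. 5) |
| forked | unrestricted | NP-complete | NEXPTIME-complete | $\Sigma^1_1$-complete (Thm. 6) |

*Table I. Complexity in the size of the plant. Each entry holds for every fixed policy of the given kind. Membership in NP is due to [1].*

Table I lists our results for non-constant policies.

- **Trees.** Memory has no effect, and every such policy is NP-complete (Theorem 1).
- **Acyclic graphs.** Memory raises the complexity from NP to NEXPTIME (Theorem 2).
- **General graphs.** No algorithm separates the plants that have a finite-memory controller from those that have no controller at all (Theorem 4 and Corollary 2). Forks determine the degree of undecidability. For a linear policy, every solvable plant has a computable controller. For a forked policy, this fails (Corollary 3).

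The undecidability for a single dependency comes from counting. Histories that agree on $X$ and differ on $Y$ must eventually be told apart on $X$. A plant can limit how fast this happens, and the waiting histories then act as counters. This uses the controller's influence on $X$, which the model of [1] permits. Such influence arises when $X$ includes declassified data or responses to the controller's actions. Without it, a single dependency is decidable in EXPTIME (Theorem 7).

*Organization.* Section II defines plants and policies, Section III gives an example, and Section IV states the problem. Sections V, VI, and VII treat trees, acyclic graphs, and general graphs. Section VIII discusses related work, and Section IX concludes.

## II. Preliminaries

### A. Plants

We use the model of [1]. Fix a finite set $\mathsf{AP}$ of atomic propositions.

**Definition 1.** A *plant* $\mathcal P=\langle S,s_{init},\mathfrak c,\mathfrak u,L\rangle$ consists of

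- a finite set $S$ of states and an initial state $s_{init}$;
- disjoint sets $\mathfrak c,\mathfrak u\subseteq S\times S$ of *controllable* and *uncontrollable* transitions, such that every state has a successor;
- a labeling $L:S\to2^{\mathsf{AP}}$.

A *path* is an infinite sequence of states that starts in $s_{init}$ and follows transitions. Its *trace* is its sequence of labels. A *history* is a nonempty finite prefix of a path.

A state is *terminal* if its only outgoing transition is a self-loop. A plant is *acyclic* or *tree-shaped* if deleting the self-loops of its terminal states leaves an acyclic graph or a tree rooted at $s_{init}$, respectively.

### B. Noninterference Policies

Every policy $\Phi$ can be written as a HyperLTL sentence with two universal quantifiers. We describe its semantics in the language of functional dependencies [8].

The *agreement set* of two traces consists of the propositions on which they agree at all times. A set $A\subseteq\mathsf{AP}$ is *closed* if $X\subseteq A$ implies $Y\subseteq A$ for every conjunct $X\to Y$ of $\Phi$. A set of traces satisfies $\Phi$ iff any two of its members have a closed agreement set.

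Every subset of $\mathsf{AP}$ is the agreement set of some pair of traces. Hence two policies are equivalent iff they have the same closed sets. Intersections of closed sets are closed, so every $A$ has a least closed superset $\mathit{cl}(A)$.

**Lemma 1.** *The following are equivalent:*

1. *$\Phi$ is linear.*
2. *The intersection of any two non-closed sets is non-closed.*
3. *$\Phi$ is equivalent to a policy $\bigwedge_{j=1}^k(X_j\to Y_j)$ with $X_1\subseteq Y_1\subseteq X_2\subseteq\dots\subseteq Y_k$.*

*Proof.* (1 ⇒ 2) Write $\Phi$ with a chain of left-hand sides. Suppose $B$ violates $X\to Y$ and $C$ violates $X'\to Y'$, where $X\subseteq X'$. Then $B\cap C$ contains $X$ but not $Y$.

(2 ⇒ 3) Put $Y_0=\emptyset$. As long as $Y_{j-1}$ has a non-closed superset, let $X_j$ be the least one, which exists by (2), and let $Y_j=\mathit{cl}(X_j)$. The process stops because $Y_j\supsetneq Y_{j-1}$. Closed sets respect all the dependencies $X_j\to Y_j$. If $A$ is not closed, take the largest $j$ with $Y_{j-1}\subseteq A$. Then $X_j$ is defined, $X_j\subseteq A$, and $Y_j\not\subseteq A$.

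(3 ⇒ 1) is immediate. ∎

## III. Motivating Example

Consider a service that acts on a confidential decision $b\in\{0,1\}$. The effect is immediately visible on an output $o$. The policy $\{i\}\to\{o\}$ tolerates this, provided that the public record $i$ eventually accounts for it.

The plant moves uncontrollably from $s_{init}$ to $d_0$ or $d_1$, and from either of them to a state $t$. From $t$, controllable transitions lead to terminal states $p_0$ and $p_1$. Only $d_1$ is labeled $o$, and only $p_1$ is labeled $i$.

A memoryless controller keeps some transition $(t,p_b)$ after both decisions. This produces two traces with equal $i$ and different $o$. A controller that remembers $b$ and moves to $p_b$ satisfies the policy. On the tree unfolding of the plant, this controller is memoryless. Thus merging common suffixes, one of the ways in which acyclic plants arise in [1], can destroy all memoryless solutions.

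Now suppose that $N$ histories of equal length reach $t$, with $i$ false so far and with different outputs. Suppose that in $t$ the controller can only wait or move to $p_1$. No two of the histories may wait equally long, so the controller needs $N$ memory states. The histories behave like $N$ tokens that leave $t$ one at a time. In Section VII, we add increments and zero tests to this counter.

## IV. Problem Statement

A *controller* $\sigma$ assigns to each history $h$ a nonempty set $\sigma(h)$ of successors of its last state, including all uncontrollable successors. A path or history $s_0s_1\cdots$ is *allowed* if $s_{n+1}\in\sigma(s_0\cdots s_n)$ throughout. The controller *enforces* $\Phi$ if the traces of the allowed paths satisfy $\Phi$.

Extending the notation of [1], we write

$$\mathsf{CS}[\Phi,\ \text{Frame Type},\ \text{Memory}]$$

for the problem of deciding whether a given plant has a controller that enforces the fixed policy $\Phi$. The frame type is *tree*, *acyclic*, or *general*. The memory is one of the following:

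- *None:* $\sigma(h)$ depends only on the last state of $h$. This is the problem of [1].
- *Finite:* $\sigma(h)$ depends only on the last state of $h$ and on the state that some deterministic finite automaton reaches after reading $h$. The automaton's states are the *memory states*.
- *Unrestricted:* $\sigma$ is arbitrary.

Hardness refers to many-one reductions, which run in polynomial time for NP and NEXPTIME.

A state with an outgoing uncontrollable transition is an *environment state*. All others are *controller states*. Policies are preserved when traces are removed. We may therefore assume that a controller allows exactly the uncontrollable successors of an environment state, and exactly one successor of a controller state. This costs no memory.

Our reductions use *two-track plants*. Their states are labeled by pairs $(x(s),y(s))$ over a finite alphabet that may depend on the instance and contains a blank letter $0$. Unspecified labels are blank. Each path has an $x$-word and a $y$-word. We consider two conditions on the allowed paths:

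- **Fun:** paths with equal $x$-words have equal $y$-words.
- **Bij:** paths have equal $x$-words iff they have equal $y$-words.

**Lemma 2.** *Let $\Phi$ be non-constant. A two-track plant $\mathcal Q$ can be translated in polynomial time into a plant $\mathcal P$ such that Fun is enforceable on $\mathcal Q$ iff $\Phi$ is enforceable on $\mathcal P$, and likewise with finite memory. If $\Phi$ is forked, there is also such a translation for Bij. If all terminal states of $\mathcal Q$ are blank, the translations preserve the frame type.*

*Proof.* Give the letters distinct binary codes of a common length $\ell$, with $0^\ell$ for the blank. Keep each blank terminal state, with label $\emptyset$. Replace every other state $s$ by a chain of $2\ell$ states. Transitions into $s$ enter the first state of the chain. Transitions out of $s$ leave the last one and keep their type. Along the chain, define three bit streams:

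$$\alpha=\mathit{code}(x(s))\,0^\ell,\qquad \beta=0^\ell\,\mathit{code}(y(s)),\qquad \gamma=\mathit{code}(x(s))\,\mathit{code}(y(s)).$$

The chains introduce no choices. Controllers of the two plants therefore correspond, and finite memory is preserved in both directions.

For Fun, let $Z=\mathit{cl}(\emptyset)$. Since $\Phi$ is not equivalent to $\emptyset\to Z$, some $B\supseteq Z$ is not closed. Let the propositions in $Z$ be false, those in $B\setminus Z$ carry $\alpha$, and all others carry $\gamma$. The agreement set of two paths is $Z$ if their $x$-words differ, $B$ if only their $y$-words differ, and $\mathsf{AP}$ otherwise. Of these sets, only $B$ is non-closed.

For Bij, Lemma 1 gives non-closed sets $B,C$ whose intersection is closed. Let $B\cap C$ be false, $B\setminus C$ carry $\alpha$, $C\setminus B$ carry $\beta$, and the rest carry $\gamma$. The agreement set is $B$ or $C$ if exactly one track agrees. Otherwise it is $B\cap C$ or $\mathsf{AP}$. ∎

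## V. Complexity of Synthesis with Memory for Tree-shaped Graphs

In a tree, each non-terminal state has a unique history, so memory makes no difference. The NP-hardness proof in [1, Theorem 4] uses a formula designed for the reduction. The same idea works for every non-constant policy.

**Theorem 1.** *For every non-constant $\Phi$ and each kind of memory, synthesis on tree-shaped plants is NP-complete.*

*Proof.* Synthesis on trees is in NP for every fixed HyperLTL formula [1, Theorem 3].

For hardness, take a 3SAT instance. The environment chooses a clause, and the controller then chooses one of its literals. The state of the literal shows its variable on track $x$ and its sign on track $y$. It is followed by a blank leaf.

Fun holds iff no variable is chosen with both signs. Such a choice exists iff the instance is satisfiable. Now apply Lemma 2. ∎

Memoryless synthesis on general plants is in NP for every fixed universal formula [1, Theorem 10]. This gives the first row of Table I.

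**Corollary 1.** *For every non-constant $\Phi$, memoryless synthesis is NP-complete for all three frame types.*

## VI. Complexity of Synthesis with Memory for Acyclic Graphs

An acyclic plant can generate exponentially many addresses, but its state can store only a few bits of each. The next reduction checks a single bit on each path. A counting argument then forces the controller to get all the bits right.

**Theorem 2.** *For every non-constant $\Phi$, both $\mathsf{CS}[\Phi,\text{acyclic},\text{finite}]$ and $\mathsf{CS}[\Phi,\text{acyclic},\text{unrestricted}]$ are NEXPTIME-complete.*

*Proof.* Unfold the plant up to its terminal states. The result is a tree of exponential size, whose memoryless controllers correspond to the controllers of the plant. Hence finite memory suffices, and Theorem 1 gives membership in NEXPTIME.

For the lower bound, we use the following NEXPTIME-complete tiling problem [9, Section 6.1].

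> Given are a finite set $T$ of tiles, relations $H_1,H_2\subseteq T\times T$, a number $n$ in unary, and prescribed tiles for the cells $(0,0),\dots,(r-1,0)$, where $1\le r\le n$. Let $N=2^n$, $e_1=(1,0)$, and $e_2=(0,1)$. Is there a map $\tau:\mathbb Z_N^2\to T$ that uses the prescribed tiles and satisfies $(\tau(p),\tau(p+e_d))\in H_d$ for all cells $p$ and all $d\in\{1,2\}$?

We identify a cell with the $2n$ bits of its coordinates, each coordinate written with its lowest bit first.

**Plant.** Every path of the two-track plant passes through five stages of fixed length and ends in a blank terminal state.

1. The environment chooses an index $j\in[1,2n]$. Nothing is written.
2. The environment writes a cell $p$ on track $y$, bit by bit.
3. The controller chooses tiles $(t,t_1,t_2)$ with $(t_d,t)\in H_d$ for $d=1,2$. If $p$ has a prescribed tile, $t$ must be that tile. Nothing is written.
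4. The environment chooses $d\in\{1,2\}$, $\kappa\in T$, and $\delta\in\{0,1\}$ such that either $\delta=0$ and $\kappa=t$, or $\delta=1$ and $\kappa\ne t_d$. The letter $(d,\kappa)$ is written on track $x$.
5. The controller writes a cell $w$ on track $x$, bit by bit. The plant forces $w$ to agree with $p-\delta e_d$ in bit $j$ and in the lowest bit of coordinate $d$.

We may assume that stage 3 always offers a choice, since otherwise there is no tiling.

After stage 2, the state needs to store only the following:

- the index $j$ and the two lowest bits of $p$, one per coordinate;
- bit $j$ of each of $p$, $p-e_1$, and $p-e_2$;
- the prescribed tile of $p$, if there is one.

These are computed during stage 2 with a borrow bit and a prefix tree of the $r$ prescribed cells. So the plant has polynomial size.

The $y$-words correspond to cells $p$. The $x$-words correspond to triples $(d,\kappa,w)$, of which there are $2|T|N^2$. Given a controller, let $W(j,p)$ be the set of allowed $x$-words after the choices $j$ and $p$, and let $W(p)=\bigcup_jW(j,p)$. Fun says that the sets $W(p)$ are pairwise disjoint. We show that it is enforceable iff a tiling exists.

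- (⇐) Given a tiling $\tau$, choose $(\tau(p),\tau(p-e_1),\tau(p-e_2))$ in stage 3 and $w=p-\delta e_d$ in stage 5. If $\kappa=\tau(w)$, the word $(d,\kappa,w)$ belongs only to $W(w)$. Otherwise it belongs only to $W(w+e_d)$.

- (⇒) Stage 4 offers exactly $2|T|$ choices. They lead to different $x$-words, because the lowest bit of coordinate $d$ of $w$ reveals $\delta$ once $p$ is fixed. Thus $|W(j,p)|=2|T|$. The $N^2$ sets $W(p)$ are disjoint subsets of a set of size $2|T|N^2$. It follows that
$$W(j,p)=W(p)\quad\text{for all }j\text{ and }p.$$
Let $(d,\kappa,w)\in W(p)$. The value $\delta$ revealed by $w$ does not depend on $j$. Since the word lies in every $W(j,p)$, all bits of $w$ agree with $p-\delta e_d$. Hence $w=p-\delta e_d$.

  Let $(\tau(p),t_1(p),t_2(p))$ be the choice in stage 3 for $j=1$. Then $(d,\tau(p),p)\in W(p)$. Also, $(d,\kappa,p)\in W(p+e_d)$ for every $\kappa\neq t_d(p+e_d)$. Disjointness forces $\tau(p)=t_d(p+e_d)$, and so $(\tau(p),\tau(p+e_d))\in H_d$. Stage 3 enforces the prescribed tiles.

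Lemma 2 completes the reduction. ∎

## VII. Complexity of Synthesis with Memory for General Graphs

We first dispose of constant policies. We then prove that all other policies are undecidable and determine their degrees.

### A. Constant Policies

**Theorem 3.** *If $\Phi$ is constant, then $\mathsf{CS}[\Phi,\text{general},\text{unrestricted}]$ is in PSPACE, and finite memory suffices.*

*Proof.* Let $\Phi$ be $\emptyset\to Z$. Call a set of states *uniform* if their labels agree on $Z$. A *successor* of a set $R$ consists of all uncontrollable successors of its environment states and one successor of each of its controller states.

An infinite sequence of successive uniform sets, starting with $\{s_{init}\}$, defines a controller that enforces $\Phi$ and depends only on the time and the state. Conversely, an enforcing controller yields such a sequence. For each state of the current set, we follow its decision after one allowed history of the current length that ends in that state.

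If such a sequence exists, then one exists in the form of a lasso with at most $2^{|S|}$ sets. The lasso can be guessed step by step in polynomial space, and it gives a finite-memory controller. ∎

### B. Non-constant Policies

We reduce from deterministic Minsky machines that start with empty counters and may accept, reject, or run forever. The sets of accepting and of rejecting machines are $\Sigma^0_1$-complete and recursively inseparable, since these machines simulate Turing machines [10].

**Theorem 4.** *Let $\Phi$ be non-constant. From a Minsky machine $M$, one can compute a plant with the following properties.*

- *If $M$ accepts, a finite-memory controller enforces $\Phi$.*
- *If $M$ runs forever, some controller enforces $\Phi$, but no finite-memory controller does.*
- *If $M$ rejects, no controller enforces $\Phi$.*

*Proof.* We pass through an unreliable counter model. A *counter program* is a finite graph of locations, with an initial location and without dead ends. Each edge carries an operation $\mathsf{inc}\ c$, $\mathsf{dec}\ c$, $\mathsf{zero}\ c$, or $\mathsf{skip}$, where $c$ is a counter. Counters start at $0$. The operation $\mathsf{zero}\ c$ requires $c=0$. The operation $\mathsf{dec}\ c$ is always possible and has no effect when $c=0$.

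A *run* is an infinite execution. It is *fair* if every $\mathsf{inc}\ c$ is followed by a later $\mathsf{dec}\ c$. It is *clearing* if every counter is zero infinitely often. It is *periodic* if its edges and counter values are ultimately periodic.

**Step 1: From counter programs to plants.** For a counter program, we build a two-track plant with two properties.

**(A)** If a controller enforces Fun, the program has a fair run. If the controller has $m$ memory states, the counters in this run never exceed $m$.

**(B)** If the program has a clearing run, some controller enforces Fun. If the run is also periodic, finite memory suffices.

**Plant.** The initial state is the initial location.

- *(Program states)* Each location is a controller state whose successors are its outgoing edges. Each edge, with operation $op$, is an environment state. Its successors are:
  - its target location;
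  - $\mathit{wait}_c$, if $op=\mathsf{inc}\ c$;
  - $\mathit{jam}_c$, if $op=\mathsf{zero}\ c$;
  - $\mathit{exit}_c$, for every counter $c$ such that $op\neq\mathsf{dec}\ c$.
- *(Token states)* In $\mathit{wait}_c$, the controller chooses $\mathit{stay}_c$ or $\mathit{leave}_c$. In $\mathit{stay}_c$, the environment chooses $\mathit{wait}_c$ or $\mathit{free}_c$. The only successor of $\mathit{leave}_c$ is the terminal state $\mathit{exit}_c$.
- *(Bit states)* After $\mathit{free}_c$, the controller writes an infinite bit sequence on track $x$. After $\mathit{jam}_c$, the environment does so. Each of these two components has one state per bit value.
- *(Other labels)* On track $x$, state $\mathit{exit}_c$ shows a letter $E_c$, and both $\mathit{free}_c$ and $\mathit{jam}_c$ show a letter $Z_c$. On track $y$, every state shows its own name.

By the choice of track $y$, Fun says that distinct allowed paths have distinct $x$-words.

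Fix a controller. Exactly one allowed path, the *main path*, stays in the program states. Let $op_k$ be the operation of the edge that it visits at time $2k+1$, which we call *round* $k$.

If $op_n=\mathsf{inc}\ c$, a history branches off into $\mathit{wait}_c$. We call it *token $n$* of counter $c$. Let $\lambda(n)>n$ be the round in which this token chooses $\mathit{leave}_c$ when the environment keeps returning it to $\mathit{wait}_c$. Put $\lambda(n)=\infty$ if it never does. The following table lists all allowed paths.

| Path | $x$-word |
|---|---|
| the main path | $0^\omega$ |
| token $n$ waits forever, if $\lambda(n)=\infty$ | $0^\omega$ |
| the program moves to $\mathit{exit}_c$ in round $k$, if $op_k\ne\mathsf{dec}\ c$ | $0^{2k+2}E_c^\omega$ |
| token $n$ of $c$ leaves in round $k=\lambda(n)$ | $0^{2k+2}E_c^\omega$ |
| the program moves to $\mathit{jam}_c$ in round $k$, if $op_k=\mathsf{zero}\ c$ | $0^{2k+2}Z_c\,w$, one path for every $w\in\{0,1\}^\omega$ |
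| token $n$ of $c$ moves to $\mathit{free}_c$ in round $k$, if $n<k<\lambda(n)$ | $0^{2k+2}Z_c\,w_{n,k}$, with $w_{n,k}$ chosen by the controller |

Hence Fun holds iff the following conditions hold for every counter $c$.

1. Every token $n$ of $c$ has $\lambda(n)<\infty$ and $op_{\lambda(n)}=\mathsf{dec}\ c$.
2. Different tokens of $c$ leave in different rounds.
3. For every token $n$ of $c$, no round strictly between $n$ and $\lambda(n)$ executes $\mathsf{zero}\ c$.
4. For each $k$, the words $w_{n,k}$ of different tokens of $c$ are different.

*Proof of (A).* Let $v_c(k)$ be the value of $c$ before round $k$, computed without checking the zero tests. Let $t_c(k)$ be the number of tokens $n$ of $c$ with $n<k\le\lambda(n)$.

Conditions 1 and 2 give $v_c(k)\le t_c(k)$ by induction. An increment of $c$ raises both numbers by one. A decrement of $c$ lowers $t_c$ by at most one, and it either lowers $v_c$ by one or leaves it at zero. Other operations change neither number.

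If $op_k=\mathsf{zero}\ c$, then $t_c(k)=0$ by conditions 1 and 3. So all zero tests succeed, and the main path is a run. It is fair by condition 1.

Suppose the controller has $m$ memory states and $t_c(k)>m$. Then two tokens are in $\mathit{wait}_c$ at time $2k$ with the same memory state. They leave in the same round, contradicting condition 2. Thus $v_c(k)\le m$.

*Proof of (B).* Let the main path follow the clearing run. Give token $n$ of $c$ the *height* $v_c(n)$, and put

$$\lambda(n)=\min\{k>n: v_c(k+1)=v_c(n)\},\qquad w_{n,k}=1^{v_c(n)}0^\omega.$$

The minimum exists because $c$ returns to zero in unit steps. We have $v_c(k)>v_c(n)$ for $n<k\le\lambda(n)$, which gives conditions 1 and 3. The same inequality shows that tokens of $c$ present at the same time have different heights. This gives conditions 2 and 4.

If the run is periodic, the heights are bounded. The controller then stores only its position in the lasso, the height of the token, and a countdown for writing $w_{n,k}$.

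**Step 2: From Minsky machines to counter programs.** We adapt the shrinking-budget technique of [11], [12]. By adding a step counter to $M$, we may assume that its counter sum is unbounded if it runs forever.

The program has the counters of $M$, a fuel counter $f$, a reserve $r$, and a counter $g$ that enforces progress. We use three macros.

- $\mathsf{move}(c,d)$ is $\mathsf{dec}\ c$ followed by $\mathsf{inc}\ d$. An execution of it is *faulty* if $c$ was zero.
- $\mathsf{drain}(c)$ repeats $\mathsf{move}(c,f)$ any number of times and then executes $\mathsf{zero}\ c$.
- $\mathsf{SIM}$ follows the control graph of $M$ from its initial instruction.
  - At an increment of $c$, it either executes $\mathsf{move}(f,c)$, or executes $\mathsf{zero}\ f$ and stops as *exhausted*.
  - At a conditional decrement of $c$, it either executes $\mathsf{zero}\ c$ and takes the zero branch, or executes $\mathsf{move}(c,f)$ and takes the other branch.
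  - At acceptance, it stops as *accepted*. At rejection, it enters an endless $\mathsf{skip}$ loop.
  - After stopping, it drains every counter of $M$.

The program is

```
L1: dec g; inc g; drain(r);
    either  inc f
    or      SIM, followed by an endless skip loop if exhausted
L2: either  zero f; goto L1
    or      SIM; move(f, r); goto L2
```

The counters of $M$ are zero whenever $\mathsf{SIM}$ starts. An execution of $\mathsf{SIM}$ without faulty moves therefore follows the real computation of $M$. If it starts with $f=b$, it can be exhausted only when the counter sum of $M$ is about to exceed $b$. If it finishes, it restores $f=b$.

*If $M$ does not reject, there is a clearing run.* In this case, $\mathsf{SIM}$ can finish without faults for every initial value of $f$. Make no faulty moves, choose $\mathsf{inc}\ f$ in L1, and repeat L2 until $f=0$. Every counter is zero at some point of every pass through L1 and L2.

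*If $M$ accepts, there is a periodic clearing run.* Let $b$ exceed all counter sums in the computation of $M$. Proceed as above, but after $b$ passes always choose $\mathsf{SIM}$ in L1. All later passes are identical.

*If $M$ does not accept, every fair run has unbounded counters.* Because of $g$, a fair run executes L1 infinitely often. Let $\Theta$ be the sum of all counters other than $g$, measured between moves. It never decreases, and it grows with every faulty move and with the choice $\mathsf{inc}\ f$ in L1. Since $\mathsf{SIM}$ cannot stop as accepted without a fault, every execution of L1 increases $\Theta$.

*If $M$ rejects, there is no fair run.* Let $b$ exceed all counter sums in the computation of $M$. By the previous paragraph, a fair run eventually passes from L1 to L2 with $\Theta\ge b$. At that moment, $r$ and the counters of $M$ are zero, so $f\ge b$. The run later leaves L2 with $f=0$.

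Each iteration of L2 changes $f$ by the number of its faulty moves minus one. The first iteration that lowers $f$ therefore has no faults, and it starts with $f\ge b$. Its execution of $\mathsf{SIM}$ cannot be exhausted, so it reaches rejection and loops forever. This contradicts fairness.

Together with (A) and (B), these four facts prove the theorem for Fun. Lemma 2 transfers it to $\Phi$. ∎

**Corollary 2.** *Let $\Phi$ be non-constant. Then $\mathsf{CS}[\Phi,\text{general},\text{finite}]$ is $\Sigma^0_1$-complete, and no computable function of the plant bounds the memory needed on its positive instances. Moreover, no decidable set contains every plant with a finite-memory controller while excluding every plant with no controller.*

*Proof.* A given finite-memory controller can be verified by model checking its product with the plant [4]. This gives membership in $\Sigma^0_1$. It also shows that a computable memory bound would make the problem decidable. Hardness and inseparability follow from Theorem 4. ∎

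### C. Linear Policies

A dependency is not a safety requirement, since a difference on $Y$ may be justified by a difference on $X$ arbitrarily late. Nevertheless, for a linear policy, the absence of a controller always has a finite certificate.

**Theorem 5.** *If $\Phi$ is linear and non-constant, then $\mathsf{CS}[\Phi,\text{general},\text{unrestricted}]$ is $\Pi^0_1$-complete. Every positive instance has a computable controller.*

*Proof.* Hardness follows from Theorem 4, whose plant has a controller iff $M$ does not reject. For membership, write $\Phi$ as in Lemma 1(3), and let $\mathcal V$ be the chain of all sets $X_j$ and $Y_j$.

**Snapshots.** A *snapshot* is a finite set of *threads*, each in a state of the plant, together with an equivalence relation $\sim_V$ for each $V\in\mathcal V$. We require that $\sim_{V'}$ refines $\sim_V$ whenever $V\subseteq V'$.

In a *step*, each thread $h$ is replaced by children $(h,s)$, where $s$ is the state of the child. A thread in an environment state gets a child for every uncontrollable successor. A thread in a controller state gets a child for one chosen successor. The new relations are

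$$(h,s)\sim_V(h',s')\quad\text{iff}\quad h\sim_Vh'\ \text{ and }\ L(s)\cap V=L(s')\cap V.$$

Let $A_{init}$ consist of one thread in $s_{init}$. Controllers correspond to infinite sequences of steps from $A_{init}$, with the allowed histories as threads.

A *conflict* is a triple $(j,h,h')$ with $h\sim_{X_j}h'$ and $h\not\sim_{Y_j}h'$. It is *resolved* in a later snapshot if no descendant of $h$ there is $\sim_{X_j}$-equivalent to a descendant of $h'$. A resolved conflict stays resolved. We claim:

$$\text{A controller enforces }\Phi\text{ iff each of its conflicts is eventually resolved.}\tag{$*$}$$

Two paths that violate $X_j\to Y_j$ give, in every sufficiently late snapshot, a conflict that is never resolved. Conversely, suppose a conflict is never resolved. Then the $\sim_{X_j}$-equivalent pairs of its descendants form an infinite, finitely branching tree. König's lemma yields two violating paths. This argument does not use linearity.

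A *phase* is a nonempty finite sequence of steps that resolves all conflicts of its first snapshot. Each snapshot has finitely many conflicts. By $(*)$ and its proof, $\Phi$ is enforceable iff $A_{init}$ admits infinitely many consecutive phases. Let $G_m$ be the set of snapshots that admit $m$ consecutive phases.

**Embeddings.** Write $A\preceq B$ if there is an injection $\iota$ from the threads of $A$ to those of $B$ that preserves states, and that preserves and reflects every $\sim_V$. We also use snapshots whose threads have colors from a fixed finite set. Children inherit colors, and embeddings must preserve them.

The relation $\preceq$ is a *well-quasi-order*: in every infinite sequence, some member embeds into a later one. To see this, recall that $\mathcal V$ is a chain. A snapshot is a multiset of classes of the coarsest relation. Each class is a multiset of classes of the next relation, and so on, down to multisets of pairs of a state and a color. By Higman's lemma [13], finite multisets over a well-quasi-order are well-quasi-ordered by injective domination. Applying this once per level gives the claim.

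If $A\preceq B$, then $A$ can *copy* any step of $B$ by letting $h$ choose as $\iota(h)$ does. The resulting snapshots are related by the embedding $(h,s)\mapsto(\iota(h),s)$. These embeddings send conflicts to conflicts and descendants to descendants, so the copy of a phase is a phase. Hence every $G_m$ is downward closed.

**Membership in $G_m$ is decidable,** uniformly in $m$ and the plant. Consider a sequence of $m$ phases from a given snapshot with the least total number of steps. Take one of its phases, starting in $A$, and color each thread by its ancestor in $A$. Let $B_1,\dots,B_\ell$ be the colored snapshots after the steps of this phase.

Suppose that $B_p\preceq B_q$ with $p<q$. Continue from $B_p$ by copying everything that follows $B_q$. After $\ell-q$ steps, we reach a colored snapshot that embeds into $B_\ell$. All conflicts of $A$ are resolved in it, and the remaining phases are copied to phases. We obtain $m$ phases with fewer steps, a contradiction.

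It thus suffices to search through step sequences divided into at most $m$ blocks, such that no colored snapshot of a block embeds into a later one of the same block. This search tree is finitely branching. It has no infinite branch, because $\preceq$ is a well-quasi-order. By König's lemma it is finite, so it can be searched exhaustively.

**The sets $G_m$ stabilize.** Clearly $G_0\supseteq G_1\supseteq\cdots$. Suppose all inclusions are strict, and choose $A_m\in G_m\setminus G_{m+1}$. There are $p<q$ with $A_p\preceq A_q$. Since $A_q\in G_{p+1}$, downward closure gives $A_p\in G_{p+1}$, a contradiction.

Hence $G_{m^*}=G_{m^*+1}$ for some $m^*$. Every snapshot in $G_{m^*}$ then has a phase that leads back into $G_{m^*}$. Consequently,

$$\Phi\text{ is enforceable}\quad\text{iff}\quad A_{init}\in G_m\text{ for all }m.$$

This is a $\Pi^0_1$ condition.

On a positive instance, a program that contains $m^*$ as a constant can repeatedly search for a phase into the decidable set $G_{m^*}$. This program computes a controller. ∎

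### D. Forked Policies

With two incomparable observers, histories can be compared in an unbounded chain, as in [6]. The obligation to resolve conflicts also lets us demand that the controller choose words that are finite but arbitrarily long.

**Theorem 6.** *If $\Phi$ is forked, then $\mathsf{CS}[\Phi,\text{general},\text{unrestricted}]$ is $\Sigma^1_1$-complete.*

*Proof.* By $(*)$, enforcing $\Phi$ is an arithmetical property of the controller. The existence of a controller is therefore in $\Sigma^1_1$.

For words $u,v$ over an alphabet $\Delta$, let $u\otimes v$ be the word of letter pairs obtained by padding both with $\bot$ to length $\max(|u|,|v|)+1$. Kuske and Lohrey [14] proved that the following problem is $\Sigma^1_1$-complete, even when $R$ is the successor relation of a tree.

> Given is a relation $R\subseteq\Delta^*\times\Delta^*$, represented by a complete deterministic finite automaton $D$ for $\{u\otimes v:(u,v)\in R\}$. Is there an infinite sequence $w_0,w_1,\dots$ with $(w_n,w_{n+1})\in R$ for all $n$?

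By Lemma 2, it suffices to reduce this problem to Bij.

**Plant.** The alphabet consists of $\Delta\cup\{\bot\}$, a barred copy of these letters, and the further letters $0$, $\#$, $\mathsf{end}$, and $\mathsf{up}$.

- *(Spine)* The plant starts in a blank cycle of two environment states. At any time $n\ge0$, the environment may leave the cycle and start *row $n$*. The *upper* track of row $n$ is $x$ for even $n$ and $y$ for odd $n$. Its *lower* track is the other one. So the upper track of row $n$ is the lower track of row $n+1$.
- *(Marks)* Row $n$ writes $\#$ on its lower track at time $n+1$, and on its upper track at time $n+2$.
- *(Columns)* In column $j\ge1$, at time $n+2j+1$, the controller picks a pair $(a_{n,j},b_{n,j})$ over $\Delta\cup\{\bot\}$. The plant feeds it to $D$ and writes nothing. The environment then has three options.
  - *Continue.* If $D$ is in an accepting state, write $\mathsf{end}$ on the upper track and stop. Otherwise, take one blank step and go on to the next column.
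  - *Lower test.* Choose $a\in\Delta\cup\{\bot\}$ with $a\ne a_{n,j}$. At time $n+2j+2$, write $a$ on the lower track and $\bar a$ on the upper track, and stop.
  - *Upper test.* Take one blank step. At time $n+2j+3$, write $b_{n,j}$ on the upper track and $\mathsf{up}$ on the lower track, and stop.

To stop means to enter a blank terminal state. The plant needs only the parity of $n$ and does not store $j$, so it is finite.

Fix a controller. The *main path* of a row is the one without a test. The row is *finite* if this path writes $\mathsf{end}$. Its columns then spell $u_n\otimes v_n$ for some $(u_n,v_n)\in R$.

We determine when two distinct allowed paths agree on a track. The path that stays in the spine is the only one without $\#$. Two paths of the same row differ on both tracks, by the presence, time, or value of the non-blank letter after $\#$. For different rows, the position of $\#$ leaves only rows $n$ and $n+1$, on the upper track of row $n$. On that track, both show $\#$ at time $n+2$, followed by these non-blank letters:

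| | Row $n$ | Row $n+1$ |
|---|---|---|
| main path | $\mathsf{end}$ if the row is finite, otherwise none | none |
| lower test in column $j$ | a barred letter | any $a\neq a_{n+1,j}$, at time $n+2j+3$ |
| upper test in column $j$ | $b_{n,j}$, at time $n+2j+3$ | $\mathsf{up}$ |

Thus two such paths agree on this track iff row $n$ is infinite, or both rows have a column $j$ with $b_{n,j}\ne a_{n+1,j}$. Every such agreement violates Bij, because on the other track the two paths show $\#$ at times $n+1$ and $n+3$.

Now suppose both rows are finite. If $v_n=u_{n+1}$, there is no such column. If $v_n\neq u_{n+1}$, their padded versions differ at a position $j\le\min(|v_n|,|u_{n+1}|)+1$, and both rows have column $j$.

Hence Bij holds iff all rows are finite and $v_n=u_{n+1}$ for all $n$. Such a controller exists iff $R$ has an infinite path. ∎

By $(*)$, the set of plants with a computable controller is arithmetical. It therefore cannot be $\Sigma^1_1$-complete.

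**Corollary 3.** *For every forked $\Phi$, there is a plant on which $\Phi$ is enforceable, but not by a computable controller.*

### E. Plants without Feedback

Finally, we show that undecidability for a single dependency requires the controller's influence on $X$. The *$X$-word* of a path is its trace restricted to $X$. A plant has *no feedback on $X$* if, for every state $s$, all controllers started in $s$ allow the same set $K(s)$ of $X$-words. This holds, for example, if the environment can choose any valuation of $X$ in every step.

**Theorem 7.** *On plants without feedback on $X$, synthesis with unrestricted memory for the single dependency $X\to Y$ is in EXPTIME, and finite memory suffices.*

*Proof.* Call states $s,s'$ *confusable* if $K(s)\cap K(s')\neq\emptyset$. This can be checked in polynomial time on the product of the plant with itself. Every state is confusable with itself.

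The controller cannot change $K(s)$. It therefore enforces $X\to Y$ iff no two allowed histories of equal length that agree on $X$ and differ on $Y$ end in confusable states.

Consider the following game. A position lists nonempty sets of states, one for each $Y$-word that is compatible with the $X$-word so far. The initial position lists only $\{s_{init}\}$. A position is *safe* if no two of its entries contain states confusable with each other. The entries of a safe position are disjoint, so there are $2^{O(|S|\log|S|)}$ safe positions.

In a move, the first player picks a successor for each controller state in the position. Environment states take all their uncontrollable successors. The opponent then picks the next valuation of $X$. For each entry, the successors with this valuation are split according to their valuation of $Y$. The first player must stay in safe positions.

A positional winning strategy gives an enforcing controller whose memory is the position. Conversely, an enforcing controller gives a winning strategy. For each state in the position, keep one allowed history that ends in it and has the corresponding $X$- and $Y$-words, and choose as the controller does after that history. The game can be solved in exponential time. ∎

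## VIII. Related Work

The closest work is that of Bonakdarpour and Finkbeiner on controller synthesis [1] and program repair [15]. We take the plant model, the three frame types, and the NP upper bounds from [1]. Dependencies occur there both as the definition of noninterference and as the consistency condition for a trusted third party. We compare the results as follows.

- The classification in [1] is by quantifier prefix, and its lower bounds choose a hard formula within each fragment. Our lower bounds hold for each non-constant policy individually.
- For memoryless controllers, the universal fragment has the same complexity on all three frame types. With memory, a single dependency already has three different complexities.

Finkbeiner et al. [5] study *reactive synthesis* from HyperLTL. They prove undecidability for universal formulas by encoding an architecture with an information fork [6], [7], and decidability for their linear fragment. In that fragment, dependencies are causal and their left-hand sides consist of environment inputs. Theorem 4 lies outside these assumptions and needs no fork. Theorem 7 is in the spirit of their positive result. The comparison of neighboring rows in Theorem 6 follows the idea of Pnueli and Rosner [6].

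Control for *other information-flow properties* has also been studied. Benattar et al. [16] show that control for strong nondeterministic noninterference is decidable on finite automata. That property compares behavior with and without high-level actions and differs from our dependencies. Černý et al. [17] consider memoryless and general synthesis under quantitative bounds on leakage.

Our counter programs are a version of *machines with incrementing errors*, which are closely related to Mayr's lossy counter machines [18]. Building on Ouaknine and Worrell [11], Demri and Lazić [12] show that nonemptiness of such machines over infinite words is $\Pi^0_1$-complete. Three ideas come from this literature: matching increments with later decrements, shrinking the budget, and using well-quasi-orders for the upper bound. We add the simulation of these machines by one dependency and the well-quasi-ordered snapshots for all linear policies.

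Lasota et al. [19] use lossy counter machines to prove undecidability of timed synthesis. Bertrand et al. [20] study *populations* of identical agents under a controller that must treat them all alike. Our controller treats every history individually, and the specification alone couples the histories.

## IX. Conclusion and Future Work

We have determined how far the decidability theorem of [1] extends to controllers with memory for noninterference policies. On arbitrary finite plants, it extends exactly to the constant policies. Every other policy is NP-complete on trees and NEXPTIME-complete on acyclic plants. On general plants, it is $\Sigma^0_1$-complete with finite memory. With unrestricted memory, it is $\Pi^0_1$-complete if it is linear and $\Sigma^1_1$-complete if it is forked.

Two questions remain open. The first is whether the $\Pi^0_1$ upper bound survives when a linear policy is combined with an arbitrary LTL requirement. The second is which limited forms of feedback preserve the decidability in Theorem 7.

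## References

[1] B. Bonakdarpour and B. Finkbeiner, "Controller synthesis for hyperproperties," CSF, 2020. arXiv:2101.08880.

[2] P. J. Ramadge and W. M. Wonham, "The control of discrete event systems," *Proc. IEEE* 77(1), 1989.

[3] J. A. Goguen and J. Meseguer, "Security policies and security models," IEEE Symposium on Security and Privacy, 1982.

[4] M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe, and C. Sánchez, "Temporal logics for hyperproperties," POST, 2014.

[5] B. Finkbeiner, C. Hahn, P. Lukert, M. Stenger, and L. Tentrup, "Synthesizing reactive systems from hyperproperties," CAV, 2018. arXiv:1905.13511.

[6] A. Pnueli and R. Rosner, "Distributed reactive systems are hard to synthesize," FOCS, 1990.

[7] B. Finkbeiner and S. Schewe, "Uniform distributed synthesis," LICS, 2005.

[8] W. W. Armstrong, "Dependency structures of data base relationships," IFIP Congress, 1974.

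[9] E. Börger, E. Grädel, and Y. Gurevich, *The Classical Decision Problem*. Springer, 1997.

[10] M. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[11] J. Ouaknine and J. Worrell, "On metric temporal logic and faulty Turing machines," FoSSaCS, 2006.

[12] S. Demri and R. Lazić, "LTL with the freeze quantifier and register automata," *ACM Trans. Comput. Log.* 10(3), 2009.

[13] G. Higman, "Ordering by divisibility in abstract algebras," *Proc. London Math. Soc.* (3) 2, 1952.

[14] D. Kuske and M. Lohrey, "Some natural decision problems in automatic graphs," *J. Symb. Log.* 75(2), 2010.

[15] B. Bonakdarpour and B. Finkbeiner, "Program repair for hyperproperties," ATVA, 2019.

[16] G. Benattar, F. Cassez, D. Lime, and O. H. Roux, "Control and synthesis of non-interferent timed systems," arXiv:1207.4984, 2012.

[17] P. Černý, K. Chatterjee, and T. A. Henzinger, "The complexity of quantitative information flow problems," CSF, 2011.

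[18] R. Mayr, "Undecidable problems in unreliable computations," *Theor. Comput. Sci.* 297, 2003.

[19] S. Lasota, M. Lehaut, J. Parreaux, and R. Piórkowski, "One-clock synthesis problems," arXiv:2601.04902, 2026.

[20] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, and A. A. Godbole, "Controlling a population," *Log. Methods Comput. Sci.* 15(3), 2019.
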